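# A Short Proof of Consensus under Multiplex PI Control in Networks of Heterogeneous Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Burbano and di Bernardo on multiplex proportional-integral control. The theorem guarantees consensus, with bounded inputs, for heterogeneous linear agents with constant disturbances on undirected layers. It assumes that the averaged node matrix has a negative definite symmetric part, that the diffusive coupling exceeds an explicit threshold, and that the integral layer is connected. The proof consists of one quadratic inequality and one bound on the Laplace transform of the state. It needs no change of coordinates, Lyapunov function or prior computation of the equilibrium. It keeps the original threshold and gives exponential convergence. As an illustration, we apply it to a linearised power network with unequal inertias.

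*Key words:* consensus, distributed PI control, multiplex networks, positive realness.

## 1 Introduction

Making a group of interconnected systems agree on a common state is a basic task of network control [2]. When the agents have different dynamics or different constant biases, diffusive coupling generally leaves a residual disagreement. A distributed integral action can remove it [3,4].

Burbano and di Bernardo [1] showed that the proportional and integral actions may be placed on different graphs. Their main result [1, Theorem 11] gives an explicit coupling threshold above which every connected integral layer, with any positive gain, produces consensus. The layers are undirected and the averaged node matrix must have a negative definite symmetric part, but individual agents may be unstable. Since the Laplacians of the layers need not commute, their proof expresses all of them in the eigenbasis of one and builds a Lyapunov function from the resulting blocks.

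In this paper we prove that theorem in full without relating the layers to one another. The threshold makes the network without integral action strictly dissipative (Lemma 3). In the right half of the complex plane, the integral action can only add to this dissipation. These two facts bound the Laplace transform of the state, and the final value theorem completes the proof (Theorem 4).

### 1.1 Relevant previous work

Distributed PI protocols for homogeneous agents are analysed in [3,4]. Heterogeneous scalar agents are treated on a single graph in [5] and on separate layers in [6]. Nonlinear agents with separate proportional and integral laws are studied in [7], where it is also shown that the proportional graph need not be connected. The principle that strong coupling lets a stable average compensate for unstable agents underlies the blended dynamics approach [8], which is combined with PI coupling for distributed optimisation in [9].

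The closest work is [1] itself. Our Lemma 3 is a coordinate-free form of the estimates made there on the derivative of the Lyapunov function, and the idea of separating the mean from the disagreement is taken from that proof.

The stabilising mechanism is classical. It appears in damped second-order systems [10] and in saddle point matrices [11], whose theory has been applied to distributed primal-dual dynamics [12,13]. In the frequency domain it is the positive real argument of circuit theory [14]. Positive realness and its extensions are used for power networks in [15], and in [16] for synchronising agents with no poles in the open right half-plane. Agreement trajectories are described through Laplace transforms in [17].

We claim no novelty for these tools. Our contribution is to apply the positive real estimate directly to the transform of the full state, so that a single identity gives convergence, agreement and the consensus value. No result from the works above is used in the proofs.

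## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $v^*$ for the conjugate transpose, $\mathbf 1$ for the vector of $N$ ones and $\otimes$ for the Kronecker product. For a real square matrix $A$ we set $A':=A+A^T$, as in [1]. Thus $2\operatorname{Re}(v^*Av)=v^*A'v$ for every complex vector $v$.

We use the final value theorem in the following textbook form.

**Lemma 1.** *Let $x(t)$ consist of some components of a solution of $\dot\xi=F\xi+g$, with $F$ and $g$ constant. Its Laplace transform $X(s)$ is rational. If $Y(s):=sX(s)$ has no pole with $\operatorname{Re}s\ge0$, then $x(t)\to Y(0)$ and $\dot x(t)\to0$ exponentially.*

**Proof.** The function $x$ is a finite sum $\sum c_{p,k}t^ke^{pt}$, so $X(s)=\sum k!\,c_{p,k}(s-p)^{-k-1}$. By uniqueness of partial fractions, the only term with $\operatorname{Re}p\ge0$ that can occur is the constant $c_{0,0}=Y(0)$. The other terms and their derivatives decay exponentially. ∎

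### 2.1 Algebraic graph theory

All graphs are undirected, have non-negative weights and share the same $N\ge2$ nodes. The Laplacian $L$ of such a graph is symmetric and positive semidefinite, with $L\mathbf 1=0$ and $\mathbf 1^TL=0$. Its second smallest eigenvalue $\lambda_2(L)$ is positive exactly when the graph is connected. We put $\hat L:=L\otimes I_n$.

Given a stack $v$ of vectors $v_1,\dots,v_N\in\mathbb C^n$, let

$$
\bar v:=\frac1N\sum_k v_k,\qquad e_k:=v_k-\bar v,\qquad\text{so that}\quad \sum_k e_k=0,
$$

and let $e$ be the stack of the $e_k$. The Rayleigh inequality gives

$$
v^*\hat Lv=e^*\hat Le\ \ge\ \lambda_2(L)\,\|e\|^2. \tag{1}
$$

In particular, if $\lambda_2(L)>0$ and $\hat Lv=0$, then all the $v_k$ are equal.

## 3 Problem statement and multiplex PI control

The agents studied in [1] have states $x_i\in\mathbb R^n$ and obey

$$
\dot x_i=A_ix_i+b_i-\sigma\sum_{j=1}^N L_{C,ij}\,x_j+u_i,\qquad i=1,\dots,N. \tag{2}
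$$

Here $A_i\in\mathbb R^{n\times n}$ and $b_i\in\mathbb R^n$ are constant, $\sigma\ge0$, and $L_C$ is the Laplacian of the open-loop network. The multiplex PI controller is

$$
u_i(t)=-\sigma_P\sum_{j=1}^N L_{P,ij}\,x_j(t)-\sigma_I\sum_{j=1}^N L_{I,ij}\int_0^tx_j(\tau)\,d\tau, \tag{3}
$$

where $\sigma_P,\sigma_I\ge0$, and $L_P$, $L_I$ are the Laplacians of the proportional and integral layers.

**Definition 2** [1]**.** The network achieves *admissible consensus* if, for every initial condition, $x_i(t)-x_j(t)\to0$ for all $i,j$ and every input $u_i$ is bounded on $[0,\infty)$.

Let $x$ and $B$ be the stacks of the $x_i$ and the $b_i$, and set

$$
D:=\sigma\hat L_C+\sigma_P\hat L_P-\operatorname{diag}\{A_1,\dots,A_N\},\qquad K:=\sigma_I\hat L_I .
$$

The closed loop is then

$$
\dot x+Dx+K\int_0^tx(\tau)\,d\tau=B. \tag{4}
$$

This is a linear system with constant coefficients in $x$ and its integral, so Lemma 1 applies to $x$.

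## 4 Convergence Analysis

We first show that $D$ is strictly dissipative and then deduce consensus. The constants are those of [1], where $\Psi$ is written $\Psi_{11}$:

$$
\Psi:=\frac1N\sum_{k=1}^NA_k,\qquad \eta:=\lambda_{\max}(\Psi'),\qquad \rho:=\max_k\lambda_{\max}(A_k'),
$$

$$
\mu:=\lambda_{\max}\Big(\sum_{k=2}^N(A_k'-A_1')^2\Big).
$$

We also abbreviate $\gamma:=\sigma\lambda_2(L_C)+\sigma_P\lambda_2(L_P)$.

### 4.1 Dissipation inequality

**Lemma 3.** *If $\eta<0$ and $N|\eta|(2\gamma-\rho)>\mu$, then there is $c>0$ such that*

$$
\operatorname{Re}(v^*Dv)\ge c\,\|v\|^2\qquad\text{for all }v\in\mathbb C^{nN}. \tag{5}
$$

**Proof.** Write $v_k=\bar v+e_k$. Since $\sum_ke_k=0$, we may subtract $A_1'$ in the cross term of the following expansion:

$$
\sum_kv_k^*A_k'v_k=N\bar v^*\Psi'\bar v+2\operatorname{Re}\sum_ke_k^*(A_k'-A_1')\bar v+\sum_ke_k^*A_k'e_k .
$$

The first term is at most $-N|\eta|\|\bar v\|^2$, and the last is at most $\rho\|e\|^2$. As $\sum_k\|(A_k'-A_1')\bar v\|^2\le\mu\|\bar v\|^2$, the Cauchy–Schwarz inequality bounds the middle term by $2\sqrt\mu\,\|\bar v\|\|e\|$. Applying (1) to $L_C$ and $L_P$, we obtain

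$$
2\operatorname{Re}(v^*Dv)\ \ge\ N|\eta|\,\|\bar v\|^2-2\sqrt\mu\,\|\bar v\|\|e\|+(2\gamma-\rho)\|e\|^2 .
$$

The hypotheses say exactly that this quadratic form in $(\|\bar v\|,\|e\|)$ is positive definite. Hence $\operatorname{Re}(v^*Dv)>0$ for $v\neq0$, and we take $c$ to be its minimum on the unit sphere. ∎

### 4.2 Main Result

**Theorem 4** (cf. [1, Theorem 11])**.** *Consider the network (2)–(3) with undirected layers, and suppose that*

- *i) $\Psi$ is non-singular and $\Psi'$ is Hurwitz;*
- *ii) $\sigma_P\lambda_2(L_P)>\dfrac12\Big(\dfrac{\mu}{N|\eta|}+\rho\Big)-\sigma\lambda_2(L_C)$;*
- *iii) $\lambda_2(L_I)>0$ and $\sigma_I>0$.*

*Then admissible consensus is achieved, and every $x_i(t)$ converges exponentially to*

$$
x_\infty:=-\frac1N\Psi^{-1}\sum_{k=1}^Nb_k .
$$

**Proof.** Conditions i) and ii) give the hypotheses of Lemma 3, so (5) holds. Let $X$ be the Laplace transform of $x$, and let $Y(s):=sX(s)$. Transforming (4) gives the identity of rational functions

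$$
\big(sI+D+s^{-1}K\big)\,Y(s)=s\,x(0)+B. \tag{6}
$$

*Convergence.* Let $s$ have positive real part and not be a pole of $Y$. Then $s^{-1}$ also has positive real part, and $K$ is symmetric positive semidefinite. Multiplying (6) by $Y^*$ and taking real parts, we find

$$
c\,\|Y\|^2\le\operatorname{Re}\big(Y^*(sI+D+s^{-1}K)Y\big)\le\|Y\|\,\|s\,x(0)+B\|.
$$

Thus $\|Y(s)\|\le\|s\,x(0)+B\|/c$. Every point of the closed right half-plane is a limit of such $s$, so none of them is a pole of $Y$. By Lemma 1, $x(t)\to Y(0)$ and $\dot x(t)\to0$ exponentially. In particular, (2) shows that each $u_i$ is bounded.

*Agreement.* Multiplying (6) by $s$ and letting $s\to0$ gives $KY(0)=0$. By iii), $Y(0)=\mathbf 1\otimes a$ for some vector $a$.

*Consensus value.* Add the $N$ block rows of (6). All the Laplacians cancel, since their columns sum to zero. Letting $s\to0$ leaves $-\sum_kA_ka=\sum_kb_k$, that is, $a=x_\infty$. ∎

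**Remark 5.**

- The statement in [1] also assumes that the open-loop graph is connected. This was not used.
- The equilibrium found in [1] is recovered afterwards. By (4), the integral state $z:=-K\int_0^tx$ converges, with $z_i\to-(A_ix_\infty+b_i)$.
- A non-zero initial value of $z$ can be absorbed into $B$. The consensus value is unchanged provided that $\sum_iz_i(0)=0$.

Two extensions follow from the same proof. The first removes the special role of node 1 and, as in [1, Corollary 13], merges the two diffusive layers.

**Corollary 6.** *Theorem 4 remains true if ii) is replaced by*

$$
\lambda_2(\sigma L_C+\sigma_PL_P)>\frac12\Big(\frac{\mu_0}{N|\eta|}+\rho\Big),\qquad \mu_0:=\lambda_{\max}\Big(\sum_{k=1}^N(A_k'-\Psi')^2\Big). \tag{7}
$$

*Moreover, ii) implies (7).*

**Proof.** In the proof of Lemma 3, subtract $\Psi'$ instead of $A_1'$, and apply (1) to the Laplacian $\sigma L_C+\sigma_PL_P$. This gives (5), which is the only consequence of ii) used in Theorem 4.

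For the last claim, (1) gives $\lambda_2(\sigma L_C+\sigma_PL_P)\ge\gamma$. Also $\mu_0\le\mu$, because

$$
\sum_k(A_k'-A_1')^2=\sum_k(A_k'-\Psi')^2+N(\Psi'-A_1')^2 .\qquad ∎
$$

**Corollary 7.** *Assume i), iii) and (7), and let $J$ be a real symmetric positive definite matrix. Then every solution of*

$$
J\dot x+Dx+K\int_0^tx(\tau)\,d\tau=B
$$

*satisfies $x(t)\to\mathbf 1\otimes x_\infty$ and $\dot x(t)\to0$ exponentially.*

**Proof.** Identity (6) becomes $(sJ+D+s^{-1}K)Y=sJx(0)+B$. We still have $\operatorname{Re}(s\,Y^*JY)\ge0$ for $\operatorname{Re}s>0$, so $\|Y(s)\|\le\|sJx(0)+B\|/c$ and $Y$ has no pole with $\operatorname{Re}s\ge0$. The terms containing $J$ vanish as $s\to0$, so $Y(0)$ is identified as before. ∎

Taking $J=I+\sigma_D\hat L_D$ shows that a derivative layer, with any undirected Laplacian $L_D$ and any gain $\sigma_D\ge0$, can be added to (3) without changing the conditions.

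### 4.3 Discussion

The proof in [1] first computes the equilibrium (Proposition 8 there). It then uses a block decomposition of a Laplacian with nine accompanying relations (Lemma 5), a formula for one Laplacian in the eigenbasis of another (Lemma 10), and the blocks of the transformed node matrix. These take three appendices to derive. Its Lyapunov function contains the inverse of a reduced integral Laplacian. The derivative of that function is only negative semidefinite in the full state, so an invariance argument, left implicit in [1], is needed to finish.

Each of these steps is absent from the proof above. The different Laplacians enter only through their quadratic forms and their action on $\mathbf 1$, so they need no common basis. Since $K$ is never inverted, its kernel need not be removed. Since the bound on $Y$ does not refer to a limit point, the equilibrium need not be known in advance.

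One could also combine Lemma 3 with the stability theorems of [10–13]. That route requires putting the loop in their form, accounting for the zero modes caused by $\ker K$ and identifying the limit, in addition to the proof of the theorem quoted. Identity (6) does all of this directly.

## 5 Application to Power systems

Consider the linearised swing equations used in [1,4],

$$
m_i\dot\omega_i=-d_i\omega_i+P_i^{*}-P_i^{\rm net}+w_i,\qquad \dot P_i^{\rm net}=\sum_jL_{I,ij}\,\omega_j .
$$

Here $\omega_i$ is the frequency of generator $i$, $m_i>0$ its inertia, $d_i$ its damping and $P_i^*$ its constant power injection. The matrix $L_I$ is the Laplacian of a connected grid, and the initial flows are balanced, so that $\sum_iP_i^{\rm net}(0)=0$. We apply the control power

$$
w_i=\kappa_i\omega_i-\sigma_P\sum_jL_{P,ij}\,\omega_j .
$$

The stability result in [1, Section 5] assumes equal inertias. Corollary 7 allows them to differ.

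**Corollary 8.** *Let $a_i:=\kappa_i-d_i$ and $\bar a:=\frac1N\sum_ia_i$. If $\bar a<0$ and*

$$
\sigma_P\lambda_2(L_P)>\frac{\sum_i(a_i-\bar a)^2}{N|\bar a|}+\max_ia_i ,
$$

*then, for any positive inertias, all the frequencies converge exponentially to $-\sum_iP_i^*\big/\sum_ia_i$.*

**Proof.** Apply Corollary 7 with $n=1$, $J=\operatorname{diag}\{m_1,\dots,m_N\}$, $A_i=a_i$, $b_i=P_i^*-P_i^{\rm net}(0)$, $\sigma=0$ and $\sigma_I=1$. Then $\eta=2\bar a$, $\rho=2\max_ia_i$ and $\mu_0=4\sum_i(a_i-\bar a)^2$, so (7) is the stated inequality. ∎

## 6 Conclusions

The multiplex PI consensus theorem of [1] follows, with its original constants, from the positivity of a quadratic form in two variables and a bound on one rational function. Under the same hypotheses, the argument also covers an undirected derivative layer and unequal inertias.

The conditions are sufficient, and we do not claim that they are necessary. The proof uses the symmetry of the integral layer to control the real part of $s^{-1}Y^*KY$, so directed integral layers would require a further argument.

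## References

[1] D. Burbano and M. di Bernardo. Multiplex PI control for consensus in networks of heterogeneous linear agents. arXiv:1506.00880, 2015. Statement numbers refer to the arXiv text.

[2] R. Olfati-Saber, J. A. Fax and R. M. Murray. Consensus and cooperation in networked multi-agent systems. *Proceedings of the IEEE*, 95(1):215–233, 2007.

[3] R. A. Freeman, P. Yang and K. M. Lynch. Stability and convergence properties of dynamic average consensus estimators. *45th IEEE Conference on Decision and Control*, 338–343, 2006.

[4] M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson. Distributed control of networked dynamical systems: static feedback, integral action and consensus. *IEEE Transactions on Automatic Control*, 2014. arXiv:1310.8620.

[5] D. Burbano and M. di Bernardo. Distributed PID control for consensus of homogeneous and heterogeneous networks. *IEEE Transactions on Control of Network Systems*, 2(2):154–163, 2015.

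[6] D. Burbano and M. di Bernardo. Multilayer proportional-integral consensus of heterogeneous multi-agent systems. *54th IEEE Conference on Decision and Control*, 4854–4859, 2015.

[7] S. Yang, J. Wang and Q. Liu. Consensus of heterogeneous nonlinear multiagent systems with duplex control laws. *IEEE Transactions on Automatic Control*, 64:5140–5147, 2019.

[8] J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica*, 2020. arXiv:1804.00638.

[9] S. Lee and H. Shim. Blended dynamics approach to distributed optimization: sum convexity and convergence rate. *Automatica*, 2022.

[10] D. S. Bernstein and S. P. Bhat. Lyapunov stability, semistability, and asymptotic stability of matrix second-order systems. *ASME Journal of Mechanical Design*, 117(B):145–153, 1995.

[11] M. Benzi, G. H. Golub and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.

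[12] P. Cisneros-Velarde, S. Jafarpour and F. Bullo. Distributed and time-varying primal-dual dynamics via contraction analysis. arXiv:2003.12665, 2020.

[13] A. Gokhale, A. Davydov and F. Bullo. Contractivity of distributed optimization and Nash seeking dynamics. arXiv:2309.05873, 2023.

[14] B. D. O. Anderson and S. Vongpanitlerd. *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[15] R. Pates and E. Mallada. Robust scale-free synthesis for frequency control in power systems. arXiv:1804.00729, 2018.

[16] D. Wang, W. Chen and L. Qiu. Synchronization of diverse agents via phase analysis. arXiv:2211.04261, 2022.

[17] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.
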